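# Sharp Thresholds for One-Sided Momentum in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the parameter β of the one-sided momentum term $\beta[Ax-x]_-$ in the gradient tracking algorithm of Gao and Mo can be. The network is fixed, the problem is smooth and strongly convex, and the step lengths are sufficiently small. The exact stability threshold of the consensus step is $n/(n-1)$ times that of the two-sided linear term on the class of balanced digraphs with $n$ agents and a given lower bound on the self-weights. It is twice the linear threshold on the class of reversible networks with eigenvalues at least $-\kappa$, where $0\le\kappa<1$. The algorithm converges on these ranges if the local step lengths are matched to the network. Otherwise it can move away from the optimum for arbitrarily small steps, although its consensus step is stable. With exact averaging and $\beta<2$, this is possible if and only if $\beta>\sqrt{2n/(n-1)}$. Moving the gradient inside the bracket restores both ranges for all ratios of the step lengths.

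**Keywords:** Distributed optimization · One-sided momentum · Local step lengths · Unbalanced directed graph

## 1 Introduction

In distributed optimization, $n$ agents minimize $\frac1n\sum_i f_i(x)$, and agent $i$ knows only $f_i$. On an unbalanced directed graph, linear convergence can be obtained by mixing the estimates with a row stochastic matrix $A$ and tracking the gradient with a column stochastic matrix $B$ [2,3]. Local step lengths and a heavy-ball term were added in [4]. Gao and Mo [1] used a different term, $\beta[Ax-x]_-$, which acts only on agents lying above the average of their neighbors. Their theorem concerns small β, with a bound that involves unspecified norm constants.

General results give part of the admissible range. Nonlinear Perron–Frobenius theory [5] needs an order-preserving consensus step, which here means $\beta\le\min_i a_{ii}/(1-a_{ii})$. A test that uses only the slopes of the nonlinearity cannot pass the stability limit of the linear term $\beta(Ax-x)$; see [6]. Tests designed for rectifiers do better [7], but they are numerical tests for a given system. The singular perturbation framework of [8] needs an attracting equilibrium of the fast dynamics for every frozen slow state, and that property can fail here.

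We ask how large β can be, and whether a stable consensus step is enough for optimization. For sufficiently small steps, the answers are as follows.

1. On every strongly connected digraph, the algorithm converges strictly beyond the order-preserving range. Our condition is exact on directed cycles with equal self-weights and matched steps (Theorem 1).
2. On reversible networks with eigenvalues at least $-\kappa$, where $0\le\kappa<1$, the linear limit is $\beta_0=(1-\kappa)/(1+\kappa)$. The exact threshold of this class is $2\beta_0$ for consensus, but $\beta_0$ for optimization with arbitrary local step lengths (Theorem 2).
3. With exact averaging, consensus is stable for $\beta<2$. Within this range, convergence for all local step lengths holds exactly when $\beta\le\sqrt{2n/(n-1)}$ (Theorem 3).

We also give a modified algorithm, with the same communication, that converges on the consensus ranges of these theorems for all ratios of the step lengths.

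Several tools are borrowed. The potential in Lemma 2 is a weighted form of the one used for the jumping fleas problem [9]. Lemma 3 starts from the cocoercivity inequality [10]. The energy in Lemma 5 comes from symmetric neural networks [11]. Forced Lurye systems are known to have subharmonic responses [12], and motion against a constant force is known in physics as absolute negative mobility [13].

Let $\mathbf 1$ be the all-ones vector. The positive vectors $\pi,\pi_c$ satisfy $\pi^TA=\pi^T$ and $B\pi_c=\pi_c$, and each has sum one. We write
$$\bar z=\pi^Tz,\qquad \Pi=I-\mathbf 1\pi^T,\qquad L=I-A,\qquad \langle u,v\rangle=\sum_i\pi_iu_iv_i .$$
The corresponding norm is $\|\cdot\|$. For a matrix we sum the squared norms of its columns, and on $\mathbb R^m$ we use the Euclidean norm. The letters $C,c>0$ and $\theta\in(0,1)$ denote constants that may change from line to line.

## 2 Graph Theory Foundation and Problem Description

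There are $n\ge2$ agents on a directed graph $\mathcal G$ with a loop at each node. The weights $a_{ij}$ and $b_{ij}$ are positive if $j\to i$ is an edge, and zero otherwise. The problem is
$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Every $\nabla f_i$ is $l$-Lipschitz.

**Assumption 3.** $f$ is μ-strongly convex, with minimizer $x^*$.

The matrix $A$ is *balanced* if it is doubly stochastic, and *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$. For $0\le\kappa<1$, let $\mathcal R_\kappa$ be the class of reversible weight matrices, of any size, whose eigenvalues are at least $-\kappa$. Put
$$\Lambda=1+\kappa,\qquad \beta_0=\frac{1-\kappa}{1+\kappa}.$$
For $A\in\mathcal R_\kappa$, the matrix $L$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and has spectrum in $[0,\Lambda]$.

## 3 Algorithm Design

The bracket is not defined in [1]. We read it as $[t]_-=\min\{t,0\}$, applied entrywise, and put $[t]_+=\max\{t,0\}$. Fix $\beta>0$ and let $\phi(t)=t+\beta[t]_-$.

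The rows of $x_k,s_k\in\mathbb R^{n\times m}$ are the local variables, and $\nabla\mathbf f(x_k)$ has rows $\nabla f_i(x_{i,k})$. We study two updates:
$$x_{k+1}=Ax_k-D_\alpha s_k+\beta[Ax_k-x_k]_-,\tag{I}$$
$$x_{k+1}=Ax_k-D_\alpha s_k+\beta[Ax_k-D_\alpha s_k-x_k]_-.\tag{II}$$
Both use
$$s_{k+1}=B\big(s_k+\nabla\mathbf f(x_{k+1})-\nabla\mathbf f(x_k)\big),\qquad s_0=\nabla\mathbf f(x_0),$$
so $\mathbf 1^Ts_k=\mathbf 1^T\nabla\mathbf f(x_k)$ for all $k$. Algorithm I is that of [1], and Algorithm II is our modification.

The step lengths are $D_\alpha=\alpha\,\mathrm{diag}(h)$, where the profile $h>0$ is fixed. Set
$$w_i=h_i\pi_{c,i},\qquad \chi=\frac{\min_iw_i}{\bar w}\in(0,1].$$
The steps are *matched* if $\chi=1$. This includes equal steps when $B$ is doubly stochastic.

An algorithm *converges for small steps* if, given $l$ and μ, there are $\alpha_0,c>0$ such that $\|x_{i,k}-x^*\|=O((1-c\alpha)^k)$ for all $0<\alpha<\alpha_0$, all admissible costs and all $x_0$.

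It *runs away* if, for the scalar costs $f_i(x)=\pi_{c,i}x^2/2$ and every sufficiently small $\alpha>0$, there is a nonempty open set of initial points from which all $x_{i,k}$ tend to $-\infty$ geometrically.

For $z,u\in\mathbb R^n$ define
$$T_1(z,u)=Az+u+\beta[Az-z]_-,\qquad T_2(z,u)=Az+u+\beta[Az+u-z]_- .$$
These maps are Lipschitz and positively homogeneous, and they commute with adding a constant to $z$. Algorithms I and II apply $T_1$ and $T_2$, respectively, to each column, with $u=-D_\alpha s_k$. Their common *consensus step* is $T(z)=T_j(z,0)$. We call it *stable* if $\|\Pi T^k(z)\|\le C\theta^k\|\Pi z\|$ for all $z$ and $k$.

We say that $T_j$ has *positive drift* if there are $\nu,C>0$ such that every orbit $z_{k+1}=T_j(z_k,w)$ satisfies
$$\bar z_N-\bar z_0\ge\nu N-C(1+\|\Pi z_0\|^2)\quad\text{for all even }N.\tag{1}$$

**Remark 1.** Write $w=\bar w\mathbf 1+L\zeta$. Then $T_2(z+\zeta,w)=T_2(z,\bar w\mathbf 1)+\zeta$. Hence it suffices to prove positive drift of $T_2$ for constant $w$.

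## 4 Algorithm Convergence Analysis

We begin with a criterion that allows the fast dynamics to oscillate.

**Lemma 1.** If $T$ is stable and $T_j$ has positive drift, then the corresponding algorithm converges for small steps.

*Proof.* Some fixed power of $T$ halves $\|\Pi z\|$. Over that many steps, a constant input $u$ changes an orbit by at most $C\|u\|$. Hence every orbit of $T_j(\cdot,u)$ satisfies
$$\|\Pi z_k\|\le C\theta^k\|\Pi z_0\|+C\|u\|.\tag{2}$$
We may assume $\nu\le\bar w$. For $u=-gw$ with $g\in\mathbb R$, and even $N$,
$$g(\bar z_N-\bar z_0)\le-(\nu N-C)g^2+C\|\Pi z_0\|^2.\tag{3}$$
For $g<0$, this is (1) applied to $z_k/|g|$. For $g\ge0$, it follows from $\bar z_{k+1}\le\bar z_k-g\bar w$.

Put $F=nf$, $g_k=\nabla F(\bar x_k)$ and $e_k=s_k-\pi_c\mathbf 1^Ts_k$. Define
$$\xi_k=\|\Pi x_k\|/\alpha,\qquad\eta_k=\|e_k\|,\qquad\gamma_k=\|g_k\|.$$
Consider a block of $N$ iterations, with $N$ even, and label its first time 0. Let $Z=\xi_0+\eta_0+\gamma_0$ and $\alpha\le1$. The constants below do not depend on α, and only those written $C_N$ depend on $N$.

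We have $s_0=\pi_cg_0+e_0+O(\alpha\xi_0)$. Induction on $k\le N$ gives $\|s_k\|\le C_NZ$ and $\|x_k-\mathbf 1\bar x_0\|\le C_N\alpha Z$. The tracking update then gives
$$\|s_k-\pi_cg_0-B^ke_0\|\le C_N\alpha Z.$$
Also $\|B^ke_0\|\le C\theta^k\eta_0$, because $\mathbf 1^Te_0=0$.

Let $z_0=\Pi x_0/\alpha$ and $z_{k+1}=T_j(z_k,-wg_0)$, column by column. Since $T_j$ is Lipschitz,
$$\|x_N-\mathbf 1\bar x_0-\alpha z_N\|\le C_N\alpha(\eta_0+\alpha Z).$$
Apply (2) and (3) to each column. Using the smoothness of $F$ and $C_N\gamma_0\eta_0\le\gamma_0^2+C_N^2\eta_0^2$, we obtain
$$\begin{aligned}
\eta_N^2&\le C\theta^N\eta_0^2+C_N\alpha Z^2,\\
\xi_N^2&\le C\theta^N\xi_0^2+C\gamma_0^2+C_N\eta_0^2+C_N\alpha Z^2,\\
\frac{F(\bar x_N)-F(\bar x_0)}\alpha&\le-(\nu N-C)\gamma_0^2+C\xi_0^2+C_N\eta_0^2+C_N\alpha Z^2 .
\end{aligned}$$
Fix the constants in these three lines. Set $K_1=2(C+2)$. Choose an even $N$ with $C\theta^N\le\frac12$ and $\nu N\ge C+K_1C+2$. Set $K_2=2((1+K_1)C_N+2)$ and
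$$W_k=\frac{F(\bar x_k)-F(x^*)}\alpha+K_1\xi_k^2+K_2\eta_k^2 .$$
For small α,
$$W_N-W_0\le-(\gamma_0^2+\xi_0^2+\eta_0^2)\le-c\alpha W_0,$$
where the last inequality uses strong convexity. Repeating this on successive blocks, and using the bounds inside each block, proves the lemma. ∎

The next four lemmas verify the criterion.

**Lemma 2.** Let $\delta_i=a_{ii}/(1-a_{ii})$. If $\beta(1-\pi_i)<\delta_i$ for all $i$, then $T$ is stable and $T_2$ has positive drift. If $\beta(1-\chi\pi_i)<\delta_i$ for all $i$, then $T_1$ has positive drift as well.

*Proof.* For $T_2$, take $w$ constant by Remark 1, so that $\chi=1$. For $T$, take $w=0$ and read χ as 1. In all three cases a step has the form
$$z'=Az+w-\beta q,\qquad 0\le q\le[Lz]_+ .$$
Choose $\vartheta\in(0,\chi)$ with $\beta-\delta_i\le\vartheta\beta\pi_i$ for all $i$.

The inequality $(Az)_i-\min z\ge a_{ii}(z_i-\min z)$ rearranges to $(Az)_i-\min z\ge\delta_i(Lz)_i$. Its left side is nonnegative, so $(Az)_i\ge\min z+\delta_iq_i$. Therefore
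$$\min z'\ge\min z+\min w-\vartheta\beta\bar q,\qquad \bar z'=\bar z+\bar w-\beta\bar q.\tag{4}$$
Let $V(z)=\bar z-\min z$. For $w=0$, (4) gives
$$V(z')\le V(z)-(1-\vartheta)\beta\bar q,\qquad \bar q=\tfrac12\sum_i\pi_i|(Lz)_i| .$$
Both $V$ and $\bar q$ lie between positive multiples of $\|\Pi z\|$. Thus $T$ is stable.

For $w>0$, (4) shows that $\min z-\vartheta\bar z$ increases by at least $(\chi-\vartheta)\bar w$ at each step. Since $\min z_N\le\bar z_N$,
$$(1-\vartheta)(\bar z_N-\bar z_0)\ge N(\chi-\vartheta)\bar w-V(z_0).$$
This implies (1). ∎

**Lemma 3.** Let $A\in\mathcal R_\kappa$ and $\beta<2\beta_0$. Then $T$ is stable and $T_2$ has positive drift. If $\chi=1$, then $T_1$ has positive drift.

*Proof.* Consider $z'=T_2(z,\omega\mathbf 1)$ with $\omega\ge0$. Put
$$r=\omega\mathbf 1-Lz,\qquad p=[r]_+,\qquad q=[-r]_+,\qquad u=z'-z=\phi(r).$$
Primes denote the same quantities at $z'$, so $r'=r-Lu$. Let $\lambda=\kappa+\beta\Lambda$. Then $\Lambda u-r=\kappa p-\lambda q$, and the hypothesis says that $\gamma:=2-\kappa-\lambda>0$.

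For $E(z)=\frac12\langle z,Lz\rangle-\omega\bar z$ we have
$$E(z)-E(z')=\langle r',u\rangle+\tfrac12\langle u,Lu\rangle .$$
Since $\Lambda\langle u,Lu\rangle\ge\|Lu\|^2=\|r-r'\|^2$,
$$\begin{aligned}
2\Lambda\big(E(z)-E(z')\big)&\ge\|r\|^2+\|r'\|^2+2\langle\kappa p-\lambda q,\;p'-q'\rangle\\
&\ge\|r\|^2+\|r'\|^2-\kappa(\|p\|^2+\|q'\|^2)-\lambda(\|q\|^2+\|p'\|^2).
\end{aligned}$$
In the second line we dropped the nonnegative products $\langle p,p'\rangle$ and $\langle q,q'\rangle$. Define
$$Q=\Lambda\langle z,Lz\rangle+\omega^2+(1-\lambda)\|p\|^2+(1-\kappa)\|q\|^2 .$$
The preceding inequality becomes
$$Q'-Q+\gamma\|r\|^2\le2\Lambda\omega(\bar z'-\bar z).\tag{5}$$
Moreover, $\Lambda\langle z,Lz\rangle+\omega^2\ge\|Lz\|^2+\omega^2=\|r\|^2$, so $Q\ge\gamma\|r\|^2$.

If $\omega=0$, both $Q$ and $\|r\|^2$ are comparable to $\|\Pi z\|^2$, and (5) proves stability. If $\omega>0$, summing (5) gives
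$$2\Lambda\omega(\bar z_N-\bar z_0)\ge\gamma\omega^2N-Q_0 .$$
By Remark 1, $T_2$ has positive drift.

Finally, for constant $w$ the orbits of $T_1$ are $T^k(z_0)+kw$. The mean of $T^k(z_0)$ changes by at most $C\theta^k\|\Pi z_0\|$ at step $k$, so (1) holds. ∎

**Lemma 4.** Let $A\in\mathcal R_\kappa$ and $\beta\le\beta_0$. Then $T_1$ has positive drift for every $w>0$.

*Proof.* By the intermediate value theorem, there is $v\in[\min w,\max w]$ such that $r^*=\phi^{-1}(v\mathbf 1-w)$ has mean zero. Along an orbit, put $e=-Lz-r^*$ and $u=\phi(-Lz)-\phi(r^*)$. Then
$$z'-z=v\mathbf 1+u,\qquad e'=e-Lu,\qquad\bar e=0 .$$
Also $u_i=\sigma_ie_i$ with $1\le\sigma_i\le1+\beta$. Hence $y=(1+\beta)e-u$ satisfies $u_iy_i\ge y_i^2/\beta$.

Let $L^{-1}$ be the inverse of $L$ on vectors of mean zero. Since $\Lambda(1+\beta)\le2$,
$$\langle e,L^{-1}e\rangle-\langle e',L^{-1}e'\rangle=2\langle e,u\rangle-\langle u,Lu\rangle\ge\Lambda\langle u,y\rangle\ge\frac\Lambda\beta\|y\|^2 .$$
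Thus $\sum_k\|y_k\|^2\le C(1+\|\Pi z_0\|^2)$. On the other hand,
$$\bar z'-\bar z=v-\bar y\ge\frac v2-\frac{\|y\|^2}{2v}.$$
Summation gives (1). ∎

**Lemma 5.** Let $A=\mathbf 1\pi^T$, $\beta<2$ and $\beta^2(1-\min_i\pi_i)\le2$. Then $T_1$ has positive drift for every $w>0$.

*Proof.* With $q_k=[\Pi z_k]_+$, we have $q_{k+1}=\Phi(q_k)$ and $\bar z_{k+2}-\bar z_k=G(q_k)$, where
$$\Phi(q)=[\Pi(w-\beta q)]_+,\qquad G(q)=2\bar w-\beta\big(\bar q+\overline{\Phi(q)}\big).$$
For $q\ge0$ put $R(q)=\|\Phi^2(q)-q\|$.

*Step 1: $R(q)=0$ implies $G(q)>0$.* Let $q^1=\Phi(q^2)$ and $q^2=\Phi(q^1)$, labelled so that $b=\frac\beta2(\bar q^1-\bar q^2)\ge0$. Suppose that their common value of $G$ is at most zero. Then $W=w-\frac G2\mathbf 1>0$. The vectors $y^1=\Pi(w-\beta q^2)$ and $y^2=\Pi(w-\beta q^1)$ have mean zero and satisfy
$$y^1=W-b\mathbf 1-\beta q^2,\qquad y^2=W+b\mathbf 1-\beta q^1,\qquad q^j=[y^j]_+ .$$
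Consider $\psi=(\beta-1)y^1+y^2$. If $y^1_i\ge0$, then $\psi_i=2b+\beta q^2_i\ge2b$. If $y_i^1<0$, then $q^2_i=W_i+b$, and
$$\psi_i=\beta(2-\beta)W_i+(2-\beta^2)b>(2-\beta^2)b .$$
Let $P$ be the π-weight of the nonempty set $\{i:y_i^1\ge0\}$. If $P=1$, then $y^1=0$, so $q^1=q^2=0$ and $G=2\bar w>0$. If $P<1$, then
$$0=\bar\psi>b\big(2-\beta^2(1-P)\big)\ge0 .$$
Both cases are contradictions.

*Step 2: $G+KR^2\ge1/K$ for some $K$.* Let $\Phi_0$ be the map Φ with $w=0$. Since $A\in\mathcal R_0$, Lemma 3 shows that $\Phi_0^2$ has no nonzero fixed point. By homogeneity, $\|\Phi_0^2(q)-q\|\ge c\|q\|$. The difference $\Phi^2-\Phi_0^2$ is bounded, so $R(q)\ge c\|q\|-C$. Since $|G|$ grows at most linearly, $G+R^2$ is coercive.

If the claim failed for every integer $K$, the violating points would form a bounded sequence. A limit point would have $R=0$ and $G\le0$, contrary to Step 1.

*Step 3: summability of $R^2$.* For $u,v\ge0$ define the symmetric function
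$$H(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-\langle\Pi w,u+v\rangle+\beta\langle\Pi u,v\rangle .$$
By polarization,
$$\langle\Pi u,v\rangle\ge-\tfrac14\|u-v\|^2\ge-\tfrac14(\|u\|^2+\|v\|^2).$$
As $\beta<2$, the function $H$ is bounded below. It is 1-strongly convex in $u$, and its minimizer over $u\ge0$ is $\Phi(v)$. Therefore
$$H(q_{k+1},q_{k+2})\le H(q_k,q_{k+1})-\tfrac12R(q_k)^2 .$$
It follows that $\sum_kR(q_k)^2\le C(1+\|\Pi z_0\|^2)$. Summing the inequality of Step 2 over even $k<N$ gives (1). ∎

We now turn to divergence. Fix an agent $o$ and let $X=\{z:z_o=0\}$. For $z\in X$, write the result of two steps of $T_1(\cdot,w)$ as $S(z)+v(z)\mathbf 1$, with $S(z)\in X$. A *trap* is a nonempty compact set $U\subset X$ such that $S(U)$ lies in the interior of $U$ relative to $X$, and $v<0$ on $U$.

A trap persists under uniformly small changes of $S$ and $v$. Suppose that $S$ has a fixed point at which $v<0$, and that near this point $S$ is affine with spectral radius less than one. Then a small ball in an adapted norm is a trap.

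**Lemma 6.** If there is a trap, Algorithm I runs away.

*Proof.* For $f_i(x)=\pi_{c,i}x^2/2$, the algorithm is positively homogeneous, and $s_k=\pi_c\pi_c^Tx_k+e_k$ with $\mathbf 1^Te_k=0$. Choose a norm $\|\cdot\|_B$ on such vectors $e$ in which $B$ contracts by a factor $\sigma<1$. Consider the states
$$x=t(-\mathbf 1+\alpha z),\qquad t>0,\quad z\in U,\quad\|e\|_B\le t\varepsilon .\tag{6}$$
By homogeneity take $t=1$. During the next two steps, $-D_\alpha s=\alpha(w+O(\varepsilon+\alpha))$. After these steps,
$$x''=-\mathbf 1+\alpha\big(S(z)+v(z)\mathbf 1+O(\varepsilon+\alpha)\big),\qquad\|e''\|_B\le\sigma^2\varepsilon+O(\alpha),$$
uniformly on $U$. Put $t''=-x''_o$. Then $x''=t''(-\mathbf 1+\alpha z'')$, where $z''\in X$ and $z''=S(z)+O(\varepsilon+\alpha)$.

Choose ε small and then α small. The new state again has the form (6), with $t''\ge1+c\alpha$. Hence the even iterates tend to $-\infty$ geometrically. The odd iterates differ from them by factors $1+O(\alpha)$.

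For $x_0=t(-\mathbf 1+\alpha z)$, the prescribed $s_0$ gives $e_0=O(t\alpha)$, so (6) holds initially. These points, with $t>0$ and $z$ interior to $U$, form an open set. ∎

**Lemma 7.**

(a) Let $A=\mathbf 1\pi^T$, $\beta<2$ and $\beta^2(1-\min_i\pi_i)>2$. Then there is a trap for some $w>0$.

(b) Let $\beta_0<\beta\le2\beta_0$. Then there is a trap for some $A\in\mathcal R_\kappa$ and some $w>0$.

*Proof.* (a) Number the agents so that $p=\pi_1$ is the smallest weight. The hypotheses give $p<\frac12$ and $\beta p<1<\beta(1-p)$. First take $w=(1,0,\dots,0)^T$ and $o=n$.

If agents $2,\dots,n$ agree, they continue to agree, and the gap $t=z_1-z_n$ obeys
$$t'=\begin{cases}1-\beta(1-p)t,&t\ge0,\\1-\beta pt,&t\le0,\end{cases}\qquad\bar z'-\bar z=p-\beta p(1-p)|t| .$$
Let $\Delta=1-\beta^2p(1-p)>0$. The gap has the two-cycle
$$t_+=\frac{1-\beta p}\Delta>0,\qquad t_-=\frac{1-\beta(1-p)}\Delta<0 .$$
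Its displacement over two steps is
$$v=2p-\beta p(1-p)(t_+-t_-)=\frac{p\,\big(2-\beta^2(1-p)\big)}\Delta<0 .$$
No entry of $Lz$ vanishes on the cycle, so $S$ is affine nearby. Near $t_+$, one step makes agents $2,\dots,n$ agree. The only nonzero eigenvalue of the linear part of $S$ is therefore $\beta^2p(1-p)<1$. This gives a trap, which persists when $w$ is perturbed to a positive vector.

(b) We attach an oscillating pair of agents to a chain that amplifies its oscillation. The hypotheses give
$$\kappa(1+\beta)\le\frac{\kappa(3-\kappa)}{1+\kappa}<1,\qquad Y:=\frac{1-\kappa-\beta}{1-\kappa(1+\beta)}<\kappa ,$$
where the second inequality is equivalent to $\beta>\beta_0$. Put $Y_j=1-(1+\beta)^j(1-Y)$, and fix $J\ge1$ with $2+Y+Y_J<0$.

Take agents $*,0,1,\dots,J$ and $o=J+1$. For small $\epsilon>0$, define symmetric edge weights
$$c_{*0}=\kappa,\qquad c_{*o}=1-\kappa,\qquad c_{j,j+1}=(1-\kappa)\epsilon^{-j}\ \ (0\le j\le J),\qquad c_{oo}=(1-\kappa)\epsilon^{-J-1},$$
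with all other weights zero. Normalizing the rows gives an irreducible reversible matrix $P_\epsilon$. As $\epsilon\to0$, it tends to a block triangular matrix with eigenvalues $\pm\kappa$, $0$ and $1$. Hence there are positive numbers $\tau_\epsilon\to0$ such that
$$A=\tau_\epsilon I+(1-\tau_\epsilon)P_\epsilon\in\mathcal R_\kappa .$$
Set $w_*=w_0=1-\kappa$, and $w_i=\epsilon^{J+2}$ for the other agents.

Use the coordinates $y_*=z_*-z_o$ and $y_j=\epsilon^{-j}(z_j-z_o)$ for $0\le j\le J$. Uniformly for bounded $y$,
$$z_o'-z_o=\epsilon^{J+1}\big(\phi(y_J+y_*)+o(1)\big).\tag{7}$$
Row $j$ of $P_\epsilon$, for $1\le j\le J$, puts weight $\epsilon/(1+\epsilon)$ on $j-1$ and the rest on $j+1$. So the update of $y$ converges, uniformly on bounded sets, to
$$\begin{aligned}
y_0'&=1-\kappa+\kappa y_*+\beta[\kappa y_*-y_0]_-,\\
y_*'&=1-\kappa+\kappa y_0+\beta[\kappa y_0-y_*]_-,\\
y_j'&=y_{j-1}+\beta[y_{j-1}-y_j]_-\qquad(1\le j\le J).
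\end{aligned}$$
Substitution shows that this limit map has the following two-cycle. The pair $(y_0,y_*)$ equals $(1,Y)$ at even times and $(Y,1)$ at odd times. At time $k$, the coordinate $y_j$ equals $1$ if $k+j$ is even and $Y_j$ otherwise.

No bracket has a zero argument on this cycle. The two-step Jacobian is block triangular. Its block for $(y_0,y_*)$ has eigenvalues $\kappa^2$ and $\kappa^2(1+\beta)^2$, and each remaining diagonal entry is $0\cdot(-\beta)=0$. Its spectral radius is therefore less than one.

By (7) and $\phi(t)\le t$, the limit of $\epsilon^{-J-1}v$ on the cycle is at most $2+Y+Y_J<0$. A small adapted ball in the coordinates $y$ is thus a trap for all sufficiently small $\epsilon$. ∎

**Lemma 8.** Let $0<d<1$, and let $A$ be the directed cycle with $a_{ii}=d$ and $a_{i,i-1}=1-d$, indices modulo $n$. Put
$$\beta_{n,d}=\frac n{n-1}\cdot\frac d{1-d}.$$
If $\beta\ge\beta_{n,d}$, then $T$ is not stable. If $\beta>\beta_{n,d}$, then both algorithms, with $B=A$, $h=\mathbf 1$ and $f_i(x)=x^2/2$, have an unbounded trajectory for every sufficiently small α.

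*Proof.* Under $T$, the residual $r=Az-z$ has sum zero and obeys
$$r_i'=r_i+(1-d)\big(\phi(r_{i-1})-\phi(r_i)\big).$$
Suppose that $y_j=r_{i-j}>0$ for $1\le j\le n-1$, so $r_i=-\sum_jy_j$. Put $y'_j=r'_{i+1-j}$. Then
$$y_1'=(1-d)y_1+\big(\beta(1-d)-d\big)\sum_jy_j,\qquad y'_{j+1}=dy_j+(1-d)y_{j+1}\quad(1\le j\le n-2).$$
Thus $y'=My$ for a nonnegative primitive matrix $M$, and the single negative residual advances by one agent at each step.

The first row sum of $M$ is $1+(n-1)(1-d)\beta-nd$, and all other row sums are one. Its Perron root λ therefore equals one at $\beta=\beta_{n,d}$ and exceeds one for larger β. Starting with $y$ equal to the Perron vector proves the first claim.

Now let $\lambda>1$. In either algorithm, replace the bracket at time $k$ by the linear map that keeps only entry $i+k$. In coordinates rotating with the cycle, this gives a constant linear map $\mathcal M_\alpha$ on $(x,s)$. The eigenvalues of $\mathcal M_0$ are those of $M$, the eigenvalue one, and those of a stochastic matrix. So λ is simple and strictly dominant.

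For small α, the map $\mathcal M_\alpha$ has a simple dominant eigenvalue $\lambda_\alpha>1$. The spectral gap is uniform, so
$$\lambda_\alpha^{-k}\mathcal M_\alpha^k\to\lambda^{-k}\mathcal M_0^k\quad\text{as }\alpha\to0,\text{ uniformly in }k .$$
Choose $x_0$ whose residual is given by the Perron vector, and let $s_0=x_0$. For $\alpha=0$, the residual divided by $\lambda^k$ is a fixed vector in rotating coordinates, with no zero entry. For small α, both $Ax_k-x_k$ and $Ax_k-x_k-\alpha s_k$ therefore have the assumed signs for all $k$. The linear trajectory is a trajectory of the algorithm, and it is unbounded. ∎

## 5 Analysis of Convergence Results

Assumptions 1–3 are in force throughout.

**Theorem 1 (directed graphs).**

(a) Algorithm I converges for small steps if
$$\beta<\min_i\frac{a_{ii}}{(1-a_{ii})(1-\chi\pi_i)} .\tag{8}$$
If (8) holds with χ replaced by 1, then $T$ is stable and Algorithm II converges for small steps, for every $B$ and $h$.

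(b) Let $0<d<1$, and consider the class of balanced matrices $A$ with $n$ agents and $a_{ii}\ge d$. If $\beta<\beta_{n,d}$, then throughout this class $T$ is stable, Algorithm II converges for small steps, and so does Algorithm I with matched steps. If $\beta>\beta_{n,d}$, all three statements fail on the directed cycle.

*Proof.* Part (a) follows from Lemmas 1 and 2. For balanced $A$ we have $\pi_i=1/n$, so (b) follows from (a) and Lemma 8. ∎

**Theorem 2 (reversible weights).** Let $0\le\kappa<1$.

(a) If $\beta<2\beta_0$, then for every $A\in\mathcal R_\kappa$ the step $T$ is stable, Algorithm II converges for small steps, and so does Algorithm I with matched steps. If $\beta>2\beta_0$, all three statements fail for a matrix in $\mathcal R_\kappa$ with two agents.

(b) Algorithm I converges for small steps for all $A\in\mathcal R_\kappa$, all $B$ and all $h$ if and only if $\beta\le\beta_0$.

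(c) For each $\beta\in(\beta_0,2\beta_0)$ there is $A\in\mathcal R_\kappa$ such that, for every $B$ on its graph, Algorithm I runs away for some $h$, although $T$ is stable.

*Proof.* Lemmas 1 and 3 give the positive part of (a). For the negative part, use Lemma 8 with $n=2$ and $d=(1-\kappa)/2$. This matrix is symmetric with eigenvalues $1$ and $-\kappa$, and $\beta_{2,d}=2\beta_0$.

For $\beta\le\beta_0$, convergence follows from Lemmas 1, 3 and 4. For $\beta_0<\beta\le2\beta_0$, take $A$ and $w$ from Lemma 7(b), set $h_i=w_i/\pi_{c,i}$, and apply Lemma 6. Together with (a), this proves (b) and (c). ∎

**Theorem 3 (exact averaging).** Let $A=\mathbf 1\pi^T$ and $0<\beta<2$. Then $T$ is stable and Algorithm II converges for small steps. For any fixed $B$, Algorithm I converges for small steps for every $h$ if and only if
$$\beta\le\sqrt{\frac2{1-\min_i\pi_i}} .$$
Otherwise it runs away for some $h$. For uniform weights the bound is $\sqrt{2n/(n-1)}$, which decreases to $\sqrt2$.

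*Proof.* Since $A\in\mathcal R_0$, the first claim follows from Theorem 2(a). Sufficiency follows from Lemmas 1 and 5. Necessity follows from Lemmas 6 and 7(a), with $h_i=w_i/\pi_{c,i}$. ∎

**Remark 2.** The runaway depends on $h$ and $\pi_c$ only through $w$, so either of two causes suffices.

- *Unequal steps.* If $B$ is doubly stochastic, all agents in the examples have the same cost, and only their step lengths differ.
- *Unbalanced tracking weights.* The graphs in Lemma 7 are undirected. Put $b_{ij}=c/w_j$ for neighbors $i\ne j$, with $c$ small, and place the rest of each column on the diagonal. Then $Bw=w$, so the runaway occurs with a common step length.

## 6 Numerical Example

The following values are exact. Take three agents with
$$A=B=\tfrac13\mathbf 1\mathbf 1^T,\qquad f_i(x)=x^2/6,\qquad h=(15,3,3),\qquad\beta=\tfrac{19}{10}.$$
Then $w=(5,1,1)$ and $\sqrt3<\beta<2$.

Adding a constant to $w$ changes only the drift. The attracting cycle of Lemma 7(a), scaled by four, therefore has gaps $660/89$ and $-480/89$. On this cycle, the mean changes on average by
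$$\frac73-\frac{19}{10}\cdot\frac29\cdot\frac{570}{89}=-\frac{33}{89}$$
per step.

When the agents are below the optimum, every gradient step points upward, which gives the term $7/3$. The unequal steps also sustain an oscillation, and the one-sided term turns it into a larger downward motion. By Lemma 6, Algorithm I runs away. By Theorem 2(a), it converges for small steps if $h$ is replaced by either $(3,3,3)$ or $(15,15,15)$, and Algorithm II converges for small steps with the original $h$.

## 7 Conclusion

One-sided momentum raises the stability threshold of consensus by the exact factor $n/(n-1)$ on balanced digraphs with $n$ agents and self-weights at least $d$, and by the exact factor two on $\mathcal R_\kappa$. For small steps, the algorithm of [1] inherits these ranges when its step lengths are matched. With arbitrary local step lengths, the whole gain on $\mathcal R_\kappa$ is lost in the worst case, and placing the gradient inside the bracket recovers it.

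These results concern the admissible momentum. They do not give an explicit largest step length or assert a speedup. We also leave open whether $\beta_{n,d}$ remains the consensus threshold for the class of all digraphs, balanced or not, with $n$ agents and self-weights at least $d$.
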